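# When Can Letter Grades Overcome Demotivation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design of letter grading schemes in the model of Micha, Sekar and Shah. After each evaluation, a student's quality in $[0,1]$ moves a fraction $\alpha$ of the way to her grade if the grade is higher, and a fraction $\beta$ if it is lower, where $0<\alpha<\beta<1$. Each letter is worth the midpoint of its score interval. We take score noise with density proportional to $e^{-|x/\sigma|^p}$ for some $p\ge2$, which includes Gaussian noise. In the long run, numerical scoring drives expected quality down to $O(\sigma)$, and no uniform letter grading scheme holds it above $1/2$.

We show that a fixed *non-uniform* scheme, with letters of width $O(\sigma)$, can raise every student's expected quality to $1-O(\sigma)$ within $O(1/\sigma)$ evaluations. This holds whenever $\alpha\ge1/2$ or $\beta/\alpha<\lambda_p$, where $\lambda_2=32/27$ and $\lambda_p\to2$ as $p\to\infty$.

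Conversely, consider schemes whose letters have comparable widths and are wide relative to the noise. If $\beta/\alpha\ge2+2/p$, all of them leave the average student within a bounded number of letters of the bottom. For this class, the critical ratio therefore tends to $2$ as $p\to\infty$. Above a larger constant ratio, every scheme with letters of width $o(\sigma^{1-1/p})$ drives expected quality to $o(1)$.

## 1 Introduction

A grade reports on past work, and it also affects future work. Micha, Sekar and Shah [9] proposed a model of this feedback, in which a grade above a student's true quality raises that quality and a grade below it lowers it. To exclude grade inflation, each letter is worth the midpoint of the scores it represents. They argue that demotivation is the stronger effect in practice.

In that case, grading appears bound to do harm. Noise is as likely to help as to hurt, midpoints round down as much as they round up, and disappointment counts for more than encouragement. The instructor seems able only to choose how quickly students decline.

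This impression relies on the letters having equal widths. Consider a scale containing the letters $[69,70)$, $[70,80)$ and $[80,88)$, and a student of quality $75$. If she scores just over five points above her quality, she receives $84$, a surprise of $+9$. If she scores just over five points below it, she receives $69.5$, a surprise of only $-5.5$. The two events are equally likely, yet the good news is much larger.

It is not clear that this advantage can be sustained along a whole scale. A wide letter attracts students from above as well as from below, and widths cannot keep growing if grades are to remain accurate. We therefore ask:

> *Can one fixed, accurate scale make all students improve when demotivation is stronger than motivation? If so, how much stronger can it be?*

**Our results.** Let $\alpha<\beta$ be the motivation and demotivation coefficients, both in $(0,1)$. Let the noise have density proportional to $e^{-|x/\sigma|^p}$ with $p\ge2$.

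First, we construct a sawtooth scale whose letters shrink geometrically and then abruptly widen again. Its letters have width $O(\sigma)$, so its grades are as accurate as numerical scores up to a constant factor. If $\alpha\ge1/2$, or if
$$\beta/\alpha<\lambda_p:=\max_{0<\rho<1}(1+\rho)(1-\rho^p),$$
it takes every student to expected quality $1-O(\sigma)$ in $O(1/\sigma)$ evaluations (Theorem 1). Up to constants, no letter grading scheme gets closer to $1$, and none with letters of width $O(\sigma)$ gets there faster. For the same students, numerical scoring leads to quality $O(\sigma)$, and uniform letter grading to at most $1/2$.

Second, we prove a converse for schemes whose letters have comparable widths and are wide relative to the noise (Theorem 2). This class contains our construction. Within it, Corollary 1 gives two conclusions.

- The critical ratio $\beta/\alpha$ lies between $2-(2+\ln p)/p$ and $2+2/p$, so it tends to $2$ as the tails get lighter.
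- For every $p$, including the Gaussian case, all demotivation coefficients $\beta<1$ can be overcome if and only if $\alpha\ge1/2$.

Third, we remove both restrictions on the scheme at the price of a larger ratio. If $\beta/\alpha$ exceeds a constant depending only on $p$, every scheme with letters of width at most $\Delta$ has long-run quality $O(\sigma+\Delta^p/\sigma^{p-1})$ (Theorem 3).

**Related work.** The closest work is [9]. For two evaluations, under symmetry and concentration assumptions, it proves that numerical scoring is at least as good as uniform letter grading when demotivation dominates. Its simulations show the comparison reversing with more evaluations, and it leaves the design of non-uniform schemes open. We know of no earlier theorem on the long-run design problem in this model.

Grading schemes have also been optimized to elicit effort [2, 5] and to improve labor market outcomes [7]. Those works do not study the repeated feedback of grades into quality.

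Our construction is a *ratchet*, a periodic asymmetric structure that turns unbiased noise into directed motion. That idea comes from statistical physics [1, 10]. Comparing the costs of rare transitions between stable states is the method of Freidlin and Wentzell [4]. It is also used in evolutionary game theory [11], and our letter-by-letter accounting resembles that of Ellison [3]. The drift arguments are of the standard Foster–Lyapunov type [8]. Our contributions are the scale itself and the potential functions that control arbitrary scales, including grades that skip many letters.

## 2 Model

We follow [9], writing $\alpha,\beta$ for their $\alpha_m,\alpha_d$. Let $x_+=\max(x,0)$ and $x_-=(-x)_+$.

**True qualities.** A student has quality $q_t\in[0,1]$ at evaluation $t$. The initial quality $q_1$ is arbitrary.

**Scores.** The score $s_t$ is $q_t+\sigma\xi_t$, capped to $[0,1]$, where $0<\sigma\le1$. The $\xi_t$ are independent with density proportional to $e^{-|x|^p}$, for a fixed $p\ge2$.

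**Grades.** A letter grading scheme $B$ has cutoffs $0=c_0<\dots<c_T=1$. Letter $k$ is the interval $I_k=[c_{k-1},c_k)$, with the last one closed. It has midpoint $m_k$ and half-width $a_k$, and $B(s)=m_k$ for $s\in I_k$.

The *mesh* $\Delta$ is the largest width. The scheme is *$\kappa$-balanced* if every width is at least $\Delta/\kappa$. Uniform letter grading $\mathrm{ULG}_T$ has $T$ equal letters, and numerical scoring is $\mathrm{NS}(s)=s$.

**(De)motivation.** Quality evolves by
$$q_{t+1}=q_t+\alpha\,(B(s_t)-q_t)_+-\beta\,(B(s_t)-q_t)_-.$$
We assume $0<\alpha<\beta<1$ unless stated otherwise. For fixed noise, the update is nondecreasing in $q_t$, in $B$ and in $\alpha$. Hence raising any of these raises the whole trajectory. We call this property *monotonicity*.

**Goal.** We want to maximize $\mathbb E[q_r]$ after many evaluations. A monotone Markov chain on $[0,1]$ converges weakly to a unique stationary law $\pi$ if, for some $x$ and $n$, it has positive probability of going in $n$ steps from $0$ to $[x,1]$, and also from $1$ to $[0,x]$ [6, Theorem 2]. This holds with $x=c_1$ when $T\ge2$, and with $x=1/2$ for $\mathrm{NS}$. The case $T=1$ is trivial. So the *long-run quality*
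$$\bar q(B)=\lim_{r\to\infty}\mathbb E[q_r]$$
exists and does not depend on $q_1$.

Constants $c,C>0$ may change between occurrences. They may depend on $\alpha,\beta,p$, but never on $\sigma$.

## 3 Theoretical Results

We begin with the schemes considered in [9], and with two limits that apply to every letter grading scheme.

**Proposition 1.** *We have $\bar q(\mathrm{NS})\le C\sigma$, and $\bar q(\mathrm{ULG}_T)\le1/2$ for all $T$. Every letter grading scheme satisfies $\mathbb E[q_r]\le1-c\sigma$ and $\mathbb E[q_r-q_1]\le r(\Delta+\sigma)$ for $r\ge2$.*

*Proof.* Under $\mathrm{NS}$, the increment $h$ satisfies $|h|\le\sigma|\xi|$. If $q\ge K\sigma$ for a large constant $K$, then
$$\mathbb E h\le\sigma\big(\alpha\,\mathbb E\xi_+-\beta\,\mathbb E\min(\xi_-,K)\big)\le-c\sigma.$$
Thus $\mathbb E[(q+h)^2-q^2]\le-2c\sigma q+C\sigma^2$ for all $q$. Integrating against $\pi$ gives the first claim.

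For $\mathrm{ULG}_T$, raise $\alpha$ to $\beta$. The resulting chain is invariant under $q\mapsto1-q$, so its stationary mean is $1/2$. Monotonicity gives the second claim.

Finally, $1-q_{t+1}\ge\alpha(1-B(s_t))\ge\frac\alpha2(1-s_t)\ge\frac\alpha2\min(\sigma(\xi_t)_-,1)$. Also $q_{t+1}-q_t\le\Delta+\sigma|\xi_t|$ and $\mathbb E|\xi_t|\le1$. ∎

When letters are wide, a student spends most of her time near a midpoint and changes letter only through unlikely scores. The next two definitions measure how unlikely.

For these definitions and the two lemmas that follow, rescale so that all half-widths lie in $[1/\kappa,1]$, and let $\nu$ be the rescaled noise level. Here $\alpha,\beta\in(0,1)$ may be in either order. We also allow schemes on the whole real line, without capping.

**Definition 1 (Cost).** A *move* is the update of a quality $q$ by some letter $j$. Its *cost* is $\operatorname{dist}(q,I_j)^p$. The cost of a sequence of moves is the sum of their costs.

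For $a\in\mathbb R$ and $b\ge0$, define
$$U_\alpha(a,b)=\sum_{i\ge0}\big((1-\alpha)^i(a+b)-b\big)_+^p .$$
Climbing from $m_k$ by repeatedly receiving letter $k+1$ costs $U_\alpha(a_k,a_{k+1})$. Falling by repeatedly receiving letter $k-1$ costs $U_\beta(a_k,a_{k-1})$.

The function $U_\alpha$ is convex and homogeneous of degree $p$. It is nondecreasing in $a$, nonincreasing in $b$, and zero for $a\le0$. It satisfies
$$U_\alpha(a,b)=a_+^p+U_\alpha\big((1-\alpha)a-\alpha b,\ b\big).\tag{1}$$

These routes need not be the cheapest, because a distant wide letter can pull harder than the adjacent one. We need lower bounds that cover every route.

**Definition 2 (Tolls).** Numbers $e_k\ge0$, one for each letter other than the top one, are *tolls* if, for all $i\le k$, every sequence of moves from $m_i$ to a point at least $c_k$ costs at least $e_i+\dots+e_k$.

**Lemma 1.** *Let each $\Psi_k:\mathbb R\to\mathbb R$ be nondecreasing, and constant on $(-\infty,0]$. Suppose that for all $j>k$ and $0<y\le a_k$, with $g=c_{j-1}-c_k$,*
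$$\Psi_k(y)-\Psi_k\big((1-\alpha)y-\alpha(g+a_j)\big)\le y^p+py^{p-1}g.\tag{2}$$
*Then any numbers $0\le e_k\le\Psi_k(a_k)-\Psi_k(0)$ are tolls.*

*Proof.* Fix $i\le k$, and let $\Phi(q)=\sum_{l=i}^k\Psi_l(\min(c_l-q,a_l))$. This function is nonincreasing, and it drops by at least $e_i+\dots+e_k$ between $m_i$ and $c_k$. It suffices to show that an upward move lowers $\Phi$ by at most its cost.

Consider an upward move $q\to q'$ by letter $j$. Since $q'\le m_j$, only terms with $l<j$ and $c_l>q$ can change. For such $l$, put $y_l=\min(c_l-q,a_l)$ and $g_l=c_{j-1}-c_l$. Then
$$\min(c_l-q',a_l)\ge(1-\alpha)y_l-\alpha(g_l+a_j).$$
By (2), term $l$ drops by at most
$$y_l^p+py_l^{p-1}g_l\le(g_l+y_l)^p-g_l^p.$$
This inequality follows by integrating $(y+g)^{p-1}\ge y^{p-1}+g^{p-1}$ in $g$. The intervals $(g_l,g_l+y_l)$ are disjoint and lie in $[0,\operatorname{dist}(q,I_j)]$. Hence the total drop is at most $\operatorname{dist}(q,I_j)^p$. ∎

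The next lemma converts costs into expected progress, uniformly in the number of letters. Its proof is in Appendix A. Given $\delta>0$, write $N_k=[m_k-\delta,m_k+\delta]$ and $N=\bigcup_kN_k$.

**Lemma 2.** *For every $\gamma>0$, there are $\delta>0$, $n\in\mathbb N$ and $\nu_0\in(0,1]$, depending only on $\alpha,\beta,p,\kappa,\gamma$, such that the following hold for $\nu\le\nu_0$.*

*(a) A student in $I_i$ is in $N_{i-1}\cup N_i\cup N_{i+1}$ after $n$ evaluations with probability at least $1/2$.*

*(b) Let $e_k$ be tolls and let $d_k\ge U_\beta(a_k,a_{k-1})$. For the lowest letter, any $d_k\ge0$ is allowed. Take positive weights with*
$$w_k=w_{k-1}\exp\big((e_k-d_k-3\gamma)/\nu^p\big).$$
*Let $V:N\to\mathbb R$ be constant on each $N_k$ and increase by $w_k$ from $N_k$ to $N_{k+1}$. From any point of $N_i$, the expected change in $V$ at the next visit to $N$ is at most*
$$-\tfrac12\,w_{i-1}\exp\big(-(d_i+\gamma)/\nu^p\big),$$
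*unless $i$ is the lowest letter, in which case it is at most $w_{i-1}$.*

We can now state the positive result. The parameter $M$ shows that the scheme can be chosen within the class covered by Theorem 2 below.

**Theorem 1.** *Suppose that for some $\rho\in(0,1)$,*
$$U_\alpha(1,\rho)-1<(1-\rho^p)\big(U_\beta(1,0)-1\big).\tag{3}$$
*Then there is $\kappa$ such that, for every $M\ge1$, there is $C$ with the following property. For every $\sigma\le1/C$, some $\kappa$-balanced scheme with mesh $M\sigma\le\Delta\le C\sigma$ satisfies*
$$\mathbb E[q_r]\ge1-C\sigma\qquad\text{for all }q_1\in[0,1]\text{ and all }r\ge C/\sigma.$$

Condition (3) has a simple reading. The first move away from a midpoint costs the same in both directions, which accounts for the subtracted ones. The condition compares the remaining cost of climbing a sequence of shrinking letters with the remaining cost of falling out of one wide letter into very narrow ones.

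*Proof.* **The scale.** Take a large integer $K$, and put $b=\rho^K$ and $\kappa=1/b$. From bottom to top, a *block* consists of letters with half-widths $1,\rho,\dots,\rho^{K-1}$, followed by $\lceil1/b\rceil$ letters of half-width $b$. Repeat the block periodically along the real line.

We apply Lemmas 1 and 2 to the mirror image of this scheme, in which $\alpha$ and $\beta$ exchange roles. Thus tolls now bound the cost of falling, and we take $d_k=U_\alpha(a_k,a_{k+1})$, the cost of climbing.

**Tolls.** For a widest letter, take $\Psi(y)=U_\beta(y,b)$. A letter lying a gap $g$ below it has half-width at most $b+g$, because the narrow letters directly below it have total length at least $2$. We have
$$\Psi'(x)\le\frac{p\,x_+^{p-1}}{1-(1-\beta)^p}\qquad\text{and}\qquad1-(1-\beta)^p\ge2\beta(1-\beta)^{p-1}.$$
By (1) and convexity,
$$\Psi(y)-\Psi\big((1-\beta)y-\beta(b+2g)\big)\le y^p+2\beta g\,\Psi'\big((1-\beta)y\big)\le y^p+py^{p-1}g.$$
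This gives (2), and hence the toll $U_\beta(1,b)$. For every other letter, $\Psi(y)=y_+^p$ satisfies (2) and gives the toll $a_k^p$.

The narrow letters contribute $O(b^{p-1})$ to both $\sum e_k$ and $\sum d_k$ over a block. Therefore, as $K\to\infty$,
$$\sum_{\text{block}}(e_k-d_k)\longrightarrow U_\beta(1,0)+\frac{\rho^p-U_\alpha(1,\rho)}{1-\rho^p}.$$
The limit is positive by (3). Fix $K$ for which the sum is positive, and choose $\gamma>0$ with $\sum_{\text{block}}(e_k-d_k-3\gamma)=0$.

**Progress on the line.** Let $\nu_1=\min(\nu_0,2/M)$ and $\nu\in[\nu_1/2,\nu_1]$. All constants below are uniform over this range, and we count time from $0$.

By the choice of $\gamma$, the weights in Lemma 2 are periodic. Undoing the reflection and normalizing $-V$ gives a function $W$ on $N$ with $|W(q)-q|\le C$. It increases by at least $c$ in expectation from each visit to $N$ to the next.

By Lemma 2(a), the expected number of visits to $N$ before time $t$ is at least $\lfloor(t-1)/n\rfloor/2$. Also, the expected wait for a visit, from any point, is at most $2n$. Each step has length at most $1+\nu|\xi|$, so by Wald's identity the expected distance traveled during such a wait is bounded. Summing the increments of $W$ from the first visit to the first visit at or after time $t$ gives
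$$\mathbb E[q_t-q_0]\ge ct-C\qquad\text{for all }q_0.$$

Fix $t$ for which the right side is at least $1$. The displacement is bounded in absolute value by $X=\sum_{i<t}(1+\nu|\xi_i|)$, which has all exponential moments. A second-order expansion gives $\mu\in(0,1)$ with
$$\mathbb E\,e^{-\mu(q_t-q_0)}\le1-\mu/2\qquad\text{for all }q_0.$$

**Returning to a bounded scale.** For small $\sigma$, choose $\nu\in[\nu_1/2,\nu_1]$ so that $H=\nu/\sigma$ is a multiple of the block length. Restrict the scheme to whole blocks filling $[0,H]$, and cap the scores.

Under the same noise, the capped student stays at least as high as the student on the line until one of her scores reaches $H$. If that happens within $t$ steps, then $H-q_t\le2X$. So the capped student satisfies
$$\mathbb E\,e^{\mu(H-q_t)}\le(1-\mu/2)\,e^{\mu(H-q_0)}+C.$$
Iterating gives $\mathbb E\,e^{\mu(H-q_r)}\le C$ for all $r\ge CH$. By Jensen's inequality, $\mathbb E[H-q_r]\le C$. Dividing all lengths by $H$ gives the required scheme, with noise level $\sigma$ and mesh $2\sigma/\nu$. ∎

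The converse compares falling into arbitrarily narrow letters with climbing into an equally wide letter. The second move of the fall starts at distance $1-\beta$ from the cutoff, and that of the climb at distance $1-2\alpha$. This is the origin of the factor two.

**Theorem 2.** *Suppose that*
$$U_\beta(1,0)<U_\alpha(1,1).\tag{4}$$
*For every $\kappa$, there are $M$ and $C$ such that every $\kappa$-balanced scheme with mesh $\Delta\ge M\sigma$ has $\bar q(B)\le C\Delta$.*

The difficulty is that a wide letter makes many letters below it cheap to climb. The proof charges all of these savings to the wide letter itself.

*Proof.* Rescale so that the largest half-width is $1$. Then $\nu\le2/M$. Condition (4) forces $\alpha<1/2$. Put
$$\bar\alpha=1-\alpha,\qquad\eta=1-2\alpha,\qquad x_i=(2\bar\alpha^i-1)_+,$$
$$d=U_\beta(1,0),\qquad u=U_\alpha(1,1)=\sum_{i\ge0}x_i^p,\qquad v=\sum_{i\ge1}(1-\bar\alpha^i)x_i^{p-1}.$$
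Since $\bar\alpha=(1+\eta)/2$, convexity gives $x_i\le\eta^i$. Summation by parts and $i\alpha\bar\alpha^i\le1-\bar\alpha^i$ give
$$u-1=\sum_{i\ge1}i\,(x_i^p-x_{i+1}^p)\le2p\sum_{i\ge1}i\alpha\bar\alpha^ix_i^{p-1}\le2pv.$$
As $u-1\ge\eta^p$, it follows that
$$u\le2\eta^{-p}(u-1)\le(4/\eta)^p\,v.\tag{5}$$

**Effective widths.** Define, from the top down,
$$z_T=0,\qquad z_{k-1}^p=\max\Big(a_k^p,\ z_k^p-\frac uv\,a_k^p\Big).$$
Then $0\le z_k\le1$. For $j>k$, the recursion yields $a_j^p\le z_k^p+\frac uv\sum_{k<l<j}a_l^p$. With $g=c_{j-1}-c_k=2\sum_{k<l<j}a_l$, inequality (5) gives $a_j\le z_k+2g/\eta$. Therefore
$$\alpha(g+a_j)\le\alpha z_k+Lg,\qquad\text{where }L=\alpha\Big(1+\frac2\eta\Big)=\frac{1-\bar\alpha\eta}{\eta}.\tag{6}$$

**Tolls.** Let $J(y,\zeta)=v\zeta^p+U_\alpha(y,\zeta)$, a convex function. For $y>0$, the definition of $v$ gives $\partial_\zeta J(y,y)=0$. Hence $J(y,\zeta)\ge J(y,y)=(u+v)y^p$. Define
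$$\Psi_k(y)=J\big(y,\max(y,z_k)\big).$$
This function is nondecreasing and equals $vz_k^p$ for $y\le0$.

To verify (2), fix $y>0$ and $j>k$. Put $y'=\bar\alpha y-\alpha(g+a_j)$, $\zeta=\max(y,z_k)$ and $\zeta'=\max(y',z_k)$. Consider the convex function
$$f(s,t)=J(\bar\alpha y-\alpha s-Lt,\ s).$$
By (6), $\Psi_k(y')\ge f(\zeta',g)$. By (1), $f(s,0)=J(y,s)-y^p$.

Either $\zeta=\zeta'=z_k$, or $\zeta=y$. In both cases $\partial_sf(\zeta,0)(\zeta'-\zeta)=0$. Moreover, since $\zeta\ge y$ and $p\ge2$,
$$-\partial_tf(\zeta,0)\le Lp\,y^{p-1}\sum_{i\ge0}\bar\alpha^ix_{i+1}^{p-1}\le Lp\,y^{p-1}\frac{\eta}{1-\bar\alpha\eta}=p\,y^{p-1}.$$
The tangent plane of $f$ at $(\zeta,0)$ now gives $\Psi_k(y')\ge\Psi_k(y)-y^p-py^{p-1}g$, which is (2).

We also have
$$\Psi_k(a_k)\ge\max\big((u+v)a_k^p,\ vz_k^p\big)=ua_k^p+vz_{k-1}^p.$$
By Lemma 1, the nonnegative numbers $e_k=ua_k^p+v(z_{k-1}^p-z_k^p)$ are tolls.

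**The stationary law.** Apply Lemma 2 with $d_k=da_k^p$, $\gamma=(u-d)/(4\kappa^p)$ and $w_0=1$, and take $M=2/\nu_0$. The tolls telescope, so
$$\nu^p\ln w_k=\sum_{l\le k}(e_l-d_l-3\gamma)\ge\gamma k-v.$$
The restriction of $\pi$ to $N$ is invariant for the chain of successive visits to $N$ [8, Chapter 10]. The expected change in $V$ therefore integrates to zero, and Lemma 2(b) gives
$$\sum_{i\ge2}\pi(N_i)\cdot\tfrac12\,w_{i-1}\,e^{-(d+\gamma)/\nu^p}\le1.$$
As $\nu\le1$, we get $\pi(N_i)\le2e^{-\gamma(i-i_0)}$ for all $i\ge i_0:=2+(v+d)/\gamma$.

By Lemma 2(a), $\pi(I_i)\le2\pi(N_{i-1}\cup N_i\cup N_{i+1})$. So the stationary letter index has mean at most $C$. In the original units, $\bar q(B)\le C\Delta$. ∎

The two conditions nearly meet, as the following explicit ranges show.

**Corollary 1.**

1. *Theorem 1 applies if $\alpha\ge1/2$ or $\beta<\lambda_p\alpha$. Here $\lambda_2=32/27$ and $\lambda_p\ge2-(2+\ln p)/p$.*
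2. *Theorem 2 applies if $\alpha<1/2$ and $(1-\beta)^p<(1-2\alpha)^{p+1}$. In particular, it applies if $\beta\ge(2+2/p)\alpha$. It also applies for each $\alpha<1/2$ once $\beta$ is close enough to $1$.*

*Proof.* If $\alpha\ge1/2$ and $\rho\ge1/3$, then $U_\alpha(1,\rho)-1\le((1-\rho)/2)^p$. This is $o(1-\rho^p)$ as $\rho\to1$, while $U_\beta(1,0)>1$. So (3) holds for $\rho$ near $1$.

Now suppose that $\alpha<1/2$ and $\beta<(1-\rho^p)x$, where $x=(1+\rho)\alpha$. Let
$$h(x)=\sum_{i\ge1}(1-x)^{ip}=\frac1{(1-x)^{-p}-1}.$$
Convexity gives $(1+\rho)(1-\alpha)^i-\rho\le(1-x)^i$. Also $xh(x)$ is nonincreasing, because $1/h$ is convex and vanishes at $0$. Thus
$$U_\alpha(1,\rho)-1\le h(x)\le\frac\beta x\,h(\beta)<(1-\rho^p)\,h(\beta),$$
which is (3). For $p=2$ the maximizer in $\lambda_p$ is $\rho=1/3$. The general bound follows by taking $\rho=1-(\ln p)/p$.

For the second part, let $F(t)=1-(1-t)_+^{p+1}$, which is concave with $F(0)=0$. For $0<y\le1$,
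$$y^{p+1}-(y-2\alpha)_+^{p+1}=y^{p+1}F(2\alpha/y)\le y^pF(2\alpha).$$
Sum this over the positive values $y=1-2i\alpha$, $i\ge0$, and use $1-2i\alpha\le2(1-\alpha)^i-1$. We obtain
$$U_\alpha(1,1)\ge\frac1{1-(1-2\alpha)^{p+1}}>\frac1{1-(1-\beta)^p}=U_\beta(1,0).$$
The sufficient condition $\beta\ge(2+2/p)\alpha$ follows from Bernoulli's inequality. ∎

Theorem 2 does not cover letters as narrow as the noise, or scales that mix very different widths. Our last result shows that a finite limit on $\beta/\alpha$ persists for these too.

**Theorem 3.** *There is a constant $C$, depending only on $p$, such that if $\beta\ge C\alpha$, then for every $\sigma$ and every letter grading scheme with mesh $\Delta$,*
$$\bar q(B)\le C\big(\sigma+\Delta^p/\sigma^{p-1}\big).$$

*Proof.* Rescale so that $\sigma=1$, and write $\Delta$ for the rescaled mesh. We choose a large $A$, then a large $R_0$, then a small $\theta$, all depending only on $p$. By monotonicity we may assume $\alpha=\theta\beta$.

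**The potential.** Let $t_j$ be the piecewise linear function with peak value $a_j$ at $P_j=m_j+a_j/4$, slope $1/4$ to the left of $P_j$, and slope $-4$ to its right. Define
$$R(z)=\max\big(0,\max_jt_j(z)\big),\qquad V'(z)=\exp\big((z-AR(z)^p)/\beta\big).$$
The function $R$ is $4$-Lipschitz and at most $\Delta$.

Fix $q\in I_k$. Write $R=R(q)$, $Z=B(s)-q$ and $\psi(x)=V'(q+\beta x)/V'(q)$. The expected change in $V$ is $\beta V'(q)(G-D)$, where
$$G=\mathbb E\int_0^{\theta Z_+}\psi(x)\,dx,\qquad D=\mathbb E\int_0^{Z_-}\psi(-x)\,dx.$$
Put $\Lambda=1+4pA(R+4)^{p-1}$. The Lipschitz bound gives $\psi(x)\le e^{\Lambda x}$ for $x\ge0$, and $\psi(-x)\ge e^{-\Lambda x}$ for $0\le x\le1$. We will show that
$$G\le2\ \text{ for all }q,\qquad D-G\ge c/\Lambda\ \text{ for }q\ge\Delta+2.\tag{7}$$
All lower bounds on $D$ below assume $q\ge\Delta+2$.

**Upward moves.** If $Z>0$ and the letter received is $j$, then $Z\le a_j+\xi_+$ and $R\ge t_j(q)=\frac{15}{16}a_j-\frac14Z$. Hence $Z\le2(R+\xi_+)$.

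If $R>R_0$ and $\xi\ge R/8$, this gives $Z\le18\xi$, and so $\theta\Lambda Z\le\xi^p/2$ for small $\theta$. For $R>R_0$, the event $\xi\ge R/8$ therefore contributes to $G$ at most
$$\mathbb E\big[18\,\xi\,e^{\xi^p/2};\ \xi\ge R/8\big]\le\frac1{8\Lambda}.\tag{8}$$

**Downward moves.** There is $\ell\in[1,2R+6]$ with
$$\Pr[Z\le-\ell]\ge e^{-C_1\ell^p},\qquad C_1=C_1(p).\tag{9}$$
If $q\ge m_k+1$, take $\ell=1$ and the event $\xi\le0$. Otherwise take $\ell=q-c_{k-1}+1$ and the event $\xi\le-\ell-1$. The score is then at most $c_{k-1}-2$, so the grade is at most $c_{k-1}-1=q-\ell$. In this second case $\ell\le a_k+2$ and $R\ge t_k(q)\ge\min(a_k/2,\ a_k-4)$, which gives $\ell\le2R+6$.

We now distinguish three cases.

*Case 1: $R\le R_0$.* By (9), $D$ is at least a positive constant independent of $\theta$. Also $G\le\theta\,\mathbb E[Z_+e^{\Lambda Z_+}]=O(\theta)$. So (7) holds for small $\theta$.

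*Case 2: $R>R_0$, $a_k\ge R/2$, and $m_k+a_k/8\le q\le m_k+3a_k/4$.* An upward move requires $\xi\ge a_k/4\ge R/8$, so $G\le1/(8\Lambda)$ by (8). Since $q\ge m_k+1$, we have $D\ge\frac12\int_0^1e^{-\Lambda x}dx\ge1/(4\Lambda)$.

*Case 3: $R>R_0$ and Case 2 fails.* We claim that for $0\le x\le R/8$,
$$R(q+x)\ge R+x/4,\qquad R(q-x)\le R-x/4.\tag{10}$$
Choose $j$ with $t_j(q)=R$. Then $a_j\ge R$ and $q<m_j+a_j/2$. As Case 2 fails, $q<m_j+a_j/8\le P_j-R/8$, which gives the first inequality.

For the second, suppose that $t_i(q-x)>R-x/4$ for some $i$. Then $q>P_i$, since otherwise $t_i(q)>R$. Also $a_i\ge R/2$ and $q<m_i+a_i/2+x\le m_i+3a_i/4$. This puts us in Case 2, a contradiction.

If $\xi<R/8$ and $\theta\le1/18$, then $\theta Z\le R/8$. On this range (10) gives $\psi(x)\le e^{-x}$. Together with (8), this shows $G\le2$.

Next, $\ell\le3R$, and (10) gives $\psi(-x)\ge\exp(AR^{p-1}x/8)$ for $0\le x\le\ell/24$. Integrating over $[\ell/48,\ell/24]$ and using (9),
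$$D\ge\frac{\ell}{48}\exp\Big(\frac{AR^{p-1}\ell}{384}-C_1\ell^p\Big).$$
With $A=384(3^{p-1}C_1+1)$, this is at least $e^{R^{p-1}}/48\ge3$. This completes the proof of (7).

**Conclusion.** Stationarity gives $\int V'(G-D)\,d\pi=0$. By (7) and $R\le\Delta$,
$$\int e^{q/\beta}\,d\pi\le C(1+\Delta)^{p-1}\exp\big((A\Delta^p+\Delta+2)/\beta\big).$$
By Jensen's inequality, the stationary mean is at most $C(1+\Delta^p)$. Undoing the rescaling proves the theorem. ∎

## 4 Numerical Examples

Conditions (3) and (4) are sharper than Corollary 1 and can be checked by hand. Take Gaussian noise and $\beta=0.5$, the demotivation coefficient used in the simulations of [9]. Then $U_\beta(1,0)=4/3$.

- For $\alpha=0.35$ and $\rho=1/2$, the left side of (3) is $0.475^2+0.13375^2<0.244$, and the right side is $0.25$. So Theorem 1 applies for $0.35\le\alpha<0.5$.
- For $\alpha=0.22$, we have $U_\alpha(1,1)=1+0.56^2+0.2168^2>4/3$. So Theorem 2 applies for $\alpha\le0.22$.

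Now let $\alpha\to0$ with $\beta/\alpha$ fixed. Then $\alpha U_\alpha(1,b)\to\int_0^1y^2/(y+b)\,dy$. For sufficiently small coefficients, (3) therefore holds with $\rho=2/5$ when $\beta/\alpha\le1.39$, and (4) holds when $\beta/\alpha\ge2.59$.

## 5 Discussion

In this model, the placement of the cutoffs can decide whether students end near the top or near the bottom, even though every grade is a midpoint close to the score. Several questions remain.

**The exact threshold.** Our bounds meet at $\alpha=1/2$ and in the limit $p\to\infty$. We have not determined the critical $\beta$ for fixed $p$ and $\alpha<1/2$. Nor have we shown that Theorem 3 holds with a ratio near $2$. We conjecture that $\beta\ge2\alpha$ suffices there.

**Size of the constants.** Theorem 1 is optimal in its dependence on $\sigma$, but it relies on rare scores and its constants are very large. It does not establish a benefit within a course of ordinary length. Finding the best scale for a short horizon is open.

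**Heavier tails.** Lemma 1 uses $p\ge2$ to control grades that skip letters. Such grades matter more under heavier tails, and we do not know whether the same limits hold there.

## References

[1] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 68:161–167, 1987.

[2] P. Dubey and J. Geanakoplos. Grading exams: 100, 99, 98, … or A, B, C? *Games and Economic Behavior*, 69(1):72–94, 2010.

[3] G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, 67(1):17–45, 2000.

[4] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[5] S. Goel. Optimal grading contests. arXiv:2205.05207, 2022.

[6] H. A. Hopenhayn and E. C. Prescott. Stochastic monotonicity and stationary distributions for dynamic economies. *Econometrica*, 60(6):1387–1406, 1992.

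[7] Y. Liu. A theory of grade inflation. arXiv:2612.23834, 2026.

[8] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, Cambridge University Press, 2009.

[9] E. Micha, S. Sekar, and N. Shah. What is best for students, numerical scores or letter grades? In *Proceedings of the 33rd International Joint Conference on Artificial Intelligence (IJCAI)*, pages 2949–2957, 2024.

[10] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.

[11] H. P. Young. The evolution of conventions. *Econometrica*, 61(1):57–84, 1993.

## A Proof of Lemma 2

Put $\chi=\min(\alpha,\beta)$ and $\theta=\chi/(3\kappa)$. We choose, in order, a small $\omega\in(0,1)$, a small $\delta\le\theta$, an integer $n$ with $3(1-\chi)^{n-1}\le\delta$, and a small $\nu_0$. Count time from $0$, and let $\tau\ge1$ be the time of the next visit to $N$.

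**Settling.** Call an evaluation *quiet* if $|\nu\xi|\le\theta$. From $I_i$, a quiet evaluation gives a letter $j$ with $|j-i|\le1$. It leaves the student within $(1-\chi)(a_j+\theta)\le a_j-2\theta$ of $m_j$. Further quiet evaluations therefore give the same letter, and $n$ quiet evaluations in a row bring her into $N_j$. Their probability tends to $1$ as $\nu\to0$. This proves (a).

**Falling.** Start in $N_i$, where $i$ is not the lowest letter, and receive letter $i-1$ repeatedly. The student leaves $N_i$ at once and reaches $N_{i-1}$ within $n$ moves. For small $\delta$, the total cost is at most $U_\beta(a_i+\delta,a_{i-1})\le d_i+\gamma/2$.

A move of bounded cost $x$ has probability at least $\exp(-(x+o(1))/\nu^p)$, uniformly as $\nu\to0$. To see this, integrate the noise density over the nearest subinterval of length $\nu$ in the required letter. Hence
$$\Pr[q_\tau\in N_{i-1}]\ge\exp\big(-(d_i+\gamma)/\nu^p\big).\tag{11}$$

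**Climbing.** Start in $N_i$, fix $k\ge i$, and let $S=e_i+\dots+e_k$. Suppose that $q_\tau>c_k$. Give the same sequence of letters to a second student who starts exactly at $m_i$. At time $t$ the two students are within $\delta(1-\chi)^t$ of each other. So the second also ends above $c_k$, and her moves cost at least $S$. By Minkowski's inequality,
$$\sum_{t<\tau}|\nu\xi_t|^p\ge\big(S^{1/p}-\delta/\chi\big)_+^p\ge(1-\omega)S-\omega.$$
The last inequality holds for all $S\ge0$ once $\delta$ is small.

Let $Q=\mathbb E\,e^{(1-\omega)|\xi|^p}<\infty$, and let $\widetilde{\mathbb E}$ denote expectation when the noise density is proportional to $e^{-\omega|x|^p}$. A change of measure gives
$$\mathbb E\exp\Big((1-\omega)\sum_{t<\tau}|\xi_t|^p\Big)=\widetilde{\mathbb E}\,Q^\tau.$$
For small $\nu$, under the new measure, each group of $n$ evaluations is entirely quiet with probability at least $1-Q^{-n}/2$. Since such a group ends in $N$, we have $\widetilde{\mathbb E}\,Q^\tau\le2Q^n$.

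Each toll is at most $U_\alpha(1,0)$, as the direct climb shows. So for small $\omega$, and then small $\nu_0$, Markov's inequality gives
$$\Pr[q_\tau>c_k]\le2Q^ne^{-((1-\omega)^2S-\omega)/\nu^p}\le\exp\Big(-\sum_{l=i}^k(e_l-\gamma)/\nu^p\Big).\tag{12}$$

**Combining the bounds.** By (12) and the definition of the weights, the expected positive part of the change in $V$ is
$$\sum_{k\ge i}w_k\Pr[q_\tau>c_k]\le w_{i-1}\sum_{k\ge i}\exp\Big(-\sum_{l=i}^k(d_l+2\gamma)/\nu^p\Big)\le\tfrac12\,w_{i-1}\,e^{-(d_i+\gamma)/\nu^p}$$
for small $\nu_0$. This proves the claim for the lowest letter. For any other letter, (11) shows that the expected negative part is at least $w_{i-1}e^{-(d_i+\gamma)/\nu^p}$. Subtracting proves (b). ∎
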